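\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\fit}{\mathrm{fit}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\ua}{{\uparrow}}
\newcommand{\da}{{\downarrow}}
\newcommand{\la}{{\leftarrow}}
\newcommand{\ra}{{\rightarrow}}

\begin{document}

\title{The $(n^2-1)$-puzzle has no polynomial-time approximation scheme unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the $(n^2-1)$-puzzle, labeled tiles slide on an $n\times n$ board with a single hole. Computing the minimum number of moves between two configurations is known to be NP-hard, and this number can be approximated within a constant factor. We prove that the factor cannot be brought arbitrarily close to $1$ in polynomial time unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$. Under this assumption, there is a constant $\varepsilon>0$ such that no polynomial-time algorithm distinguishes instances solvable in $(1+n^{-1/4})M$ moves from instances that need $(1+\varepsilon)M$ moves, where $M$ is the Manhattan distance. When $\varepsilon$ is replaced by $n^{-\xi}$, for any fixed $0<\xi<1/4$, the same construction proves NP-hardness.
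\end{abstract}

\section{Introduction}

The $(n^2-1)$-puzzle is the 15 puzzle played on a board of arbitrary size. All but one of the cells of an $n\times n$ board hold distinctly labeled tiles, and a move slides a tile into the adjacent empty cell, the \emph{hole}. Two configurations with the hole in the same cell can be transformed into each other exactly when they differ by an even permutation \cite{archer}. The difficulty lies in doing so economically.

\begin{problem}
The \emph{minimum $(n^2-1)$-puzzle problem} asks, for mutually reachable configurations $s$ and $t$, for the least number $\OPT$ of moves that transform $s$ into $t$.
\end{problem}

Ratner and Warmuth \cite{ratner} proved this problem NP-hard and gave a constant-factor approximation algorithm. Demaine and Rudoy \cite{dr} found a much shorter hardness proof, by reduction from rectilinear Steiner tree. That problem has an approximation scheme \cite{arora}, so it supplies no constant gap. Zhong \cite{zhong} approximated $\OPT$ with additive error $O(n^{2.75})$, which gives ratio $1+o(1)$ when $\OPT$ has order $n^3$. Constant-factor hardness is known for the related token swapping problem on general graphs \cite{miltzow,hiken}, where the reduction is free to design the graph. We know of no earlier result that excludes an approximation scheme for the puzzle on its square board.

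We prove such a result. Let $M$ be the \emph{Manhattan distance}: the sum, over all tiles, of the grid distance between the tile's cells in $s$ and in $t$. Clearly $\OPT\ge M$.

\begin{theorem}\label{thm:main}
\textup{(a)} There is a constant $\varepsilon>0$ and a deterministic $N^{O(\log\log N)}$-time reduction from 3SAT formulas of size $N$ to solvable puzzle instances with $n\ge N$, such that $\OPT\le(1+n^{-1/4})M$ if the formula is satisfiable and $\OPT\ge(1+\varepsilon)M$ otherwise.

\textup{(b)} For every fixed $0<\xi<1/4$, it is NP-hard to distinguish solvable instances with $\OPT\le(1+n^{-1/4})M$ from those with $\OPT\ge(1+n^{-\xi})M$.
\end{theorem}

By part (a), a polynomial-time $(1+\varepsilon/2)$-approximation implies $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$. Barring this inclusion, the guarantee of Ratner and Warmuth is optimal up to the value of the constant. The reduction in (a) is slightly superpolynomial, so we do not obtain APX-hardness. Part (b) contains the NP-hardness theorem of \cite{ratner,dr}. It also shows that the excess $\OPT-M$ is NP-hard to approximate within $n^c$ for any fixed $c<1/4$.

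We reduce from a problem about strings. A \emph{letter} is an element of $\{0,1\}^k$ and a \emph{mask} is an element of $\{0,1,*\}^k$. A letter \emph{fits} a mask if they agree wherever the mask is not $*$. A \emph{word} is a sequence of letters, and a \emph{pattern} is a sequence of masks. An \emph{alignment} of two sequences is a list of pairs of positions that is strictly increasing in both coordinates. Let $\fit(w,P)$ be the largest size of an alignment of word $w$ and pattern $P$ in which every letter fits its partner.

\begin{problem}
The \emph{$(\eta,\delta)$-common word problem} asks, for patterns $P_1,\dots,P_m$ of length $L$, to distinguish two cases.
\begin{itemize}
\item \emph{Yes:} some word $w$ of length $L$ has $\fit(w,P_e)\ge(1-\eta)L$ for every $e$.
\item \emph{No:} every word $w$ of length at most $(1+\delta)L$ has $\sum_e\fit(w,P_e)<(1-\delta)mL$.
\end{itemize}
\end{problem}

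The reduction stacks one ``machine'' per pattern into a tower, through which the hole must pass many times. Each machine can be solved without wasted moves when the upward and downward passes spell a word that fits its pattern. A few tiles that travel the whole width of the tower force the passes into this order. Because there is only one hole, all machines see nearly the same sequence of passes. Sections~\ref{sec:reduction}--\ref{sec:sound} make this precise.

Section~\ref{sec:strings} proves the common word problem hard by writing a sum-check protocol \cite{lfkn,aw} into strings. Abboud and Rubinstein \cite{ar} and Chen et al.\ \cite{chen} earlier embedded interactive protocols into common subsequence problems, and Andoni, Krauthgamer and Onak \cite{ako} used shifts at many nested scales for edit distance lower bounds. Our protocol uses the halving identity familiar from inner product arguments \cite{bootle}.

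\section{Reduction}\label{sec:reduction}

Fix patterns $P_1,\dots,P_m$ and the parameter $\eta\le1$. In Sections~\ref{sec:reduction}--\ref{sec:sound}, the notation $O(\cdot)$ hides factors bounded by fixed polynomials in $k$.

\paragraph{Passes and blocks.}
We first work on an infinite grid filled with tiles. Let $\rho=300$ and divide the rows into \emph{tracks} of $4\rho$ consecutive rows, numbered $-\rho,\dots,3\rho-1$ within each track. A \emph{pass} is a walk of the hole through all tracks, upward or downward, that has the same shape in every track. A \emph{lane} is a pass along a single column.

A \emph{block} occupies six consecutive columns, numbered $1,\dots,6$ in its own coordinates. Its \emph{carrier} is the upward pass that moves in straight lines through the following cells of each track:
\begin{align*}
&(1,-\rho),(1,0),(0,0),\quad (0,3),(2,3),(2,0),(1,0),\\
&(1,2),(2,2),(2,1),(3,1),(3,0),(2,0),\\
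&(2,1),(0,1),(0,3),(4,3),(4,0),(3,0),\\
&(3,-1),(5,-1),(5,0),(4,0),\quad (4,-1),(6,-1),(6,0),(5,0),\\
&(5,\rho),(-5,\rho),(-5,2\rho),(1,2\rho),(1,3\rho).
\end{align*}
Table~\ref{tab:carrier} shows its effect near row $0$. In particular, it takes the tile in $(0,0)$ to $(6,0)$, where the carrier of the next block picks it up.

\begin{table}[ht]
\[
\begin{array}{r|ccccccc}
 & x=0&1&2&3&4&5&6\\\hline
y=3&\da\da&\la\da&\la\la&\la&\la&\da&\cdot\\
2&\da\ra&\da\ra&\ua\la&\cdot&\ua&\da&\cdot\\
1&\da&\da&\ua\la&\la\da&\ua&\da&\cdot\\
0&\ra^6&\da&\ua\ua&\ua&\ua&\da\la&\da\\
-1&\cdot&\da&\cdot&\ua&\la&\la\ua&\la
\end{array}
\]
\caption{The moves that one carrier applies to the tile it finds in cell $(x,y)$.}\label{tab:carrier}
\end{table}

The passes of a block of \emph{type} $(\alpha,\beta)$ are its carrier, followed in any order by $\alpha$ upward lanes in column $5$ and $\beta$ downward lanes in column $3$. We always take $\alpha,\beta\in\{0\}\cup\{2,\dots,103\}$. Place finitely many blocks side by side and perform their passes, block by block from left to right. Call the path followed by a tile its \emph{route}. Routes do not depend on the order of the lanes within a block, since the two columns are disjoint. In each track one tile, the \emph{traveler}, moves along row $0$ through all the blocks.

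\begin{lemma}\label{lem:routes}
Every route is a shortest path. Except for those of the travelers, every route has length at most $105$ and meets at most three columns.
\end{lemma}

\begin{proof}
In rows $-1,\dots,3$, consecutive carriers share only the cell where the traveler waits. All entries of Table~\ref{tab:carrier} are shortest paths. No tile that the table leaves in column $3$ has moved down, and none that it leaves in column $5$ has moved up. The lanes move the former up by $\beta$ and the latter down by $\alpha$, so these routes remain shortest.

All other horizontal moves go right in row $\rho$ or left in row $2\rho$. A tile starting in $(5,\rho)$ only moves down. Any other tile starting in row $\rho$ moves right at most twice, or moves right once and is then carried off by lanes. A tile starting in row $2\rho$ is carried off by lanes or moves left at most once. A tile that lanes leave in row $\rho$ or $2\rho$ is moved by the next carrier into an even column, where it stays. Every remaining route is vertical, and goes up in column $3$ or down in column $1$ or $5$. The choice of $\rho$ prevents lanes from taking a tile from one of these three groups of rows to another.
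\end{proof}

\paragraph{Machines.}
We represent a mask by $4k+4$ blocks. The first three have types $(0,0)$, $(0,20)$, $(49,0)$, and the last has type $(0,0)$. In between, each coordinate of the mask contributes four blocks as follows, where $\U$ and $\D$ denote upward and downward passes.
\[
\begin{array}{c|l|l}
\text{coordinate}&\text{types}&\text{passes}\\\hline
0&(0,5),(3,0),(0,5),(103,0)&\U\D^5\U^5\D^5\;\U^{104}\\
1&(0,0),(3,0),(0,10),(103,0)&\U^6\D^{10}\;\U^{104}\\
*&(5,10),(0,0),(0,0),(101,0)&\U\,(\text{any ordering of }\U^5\D^{10})\;\U^{104}
\end{array}
\]
The passes of a mask therefore form a string
\begin{equation}\label{eq:spell}
\U^2\,\D^{20}\,\U^{50}\;z_1\U^{104}\;z_2\U^{104}\cdots z_k\U^{104}\;\U,
\end{equation}
in which each $z_i$ has six $\U$s and ten $\D$s. We call every string obtainable in this way a \emph{spelling} of the mask, and we call $\D^{20}$ its \emph{header}. Every spelling has $110k+53$ $\U$s and $10k+20$ $\D$s, a surplus of $\lambda=100k+33$ $\U$s. A letter, regarded as a mask, has a unique spelling. This is also a spelling of every mask that the letter fits.

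Let $H=L^3$ and $f=(120k+73)\lceil\eta L\rceil$. \emph{Machine} $e$ consists of $H$ consecutive tracks. From left to right it has six columns of margin for the first carrier, the blocks of the $L$ masks of $P_e$, and $2f$ further columns. Each further column carries one \emph{free lane}, and these are $f$ upward and $f$ downward lanes. Altogether the machines have $Y=mH$ tracks and $Y$ travelers.

\paragraph{The board.}
Stack the machines into a \emph{tower}, with a rectangular \emph{zone} of the same width between consecutive machines and at both ends. Each zone has height $(120k+73)L$. Let $K$ be the height of the tower. The tower stands on the bottom edge of the board, with one spare column on its left. The $K$ columns on its right form the \emph{gap}.

Add $(120k+73)L$ disjoint \emph{return paths}. The $i$th leaves the right side of the top zone in that zone's $i$th lowest row and runs to the $i$th column beyond the gap. It then descends and runs back to the $i$th highest row of the bottom zone. Direct $(110k+53)L$ of these paths from top to bottom and the others from bottom to top. The route of a tile on a return path is one step against the direction of the path. Let the board be the smallest square that contains all of this.

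In both $s$ and $t$, the hole is in the bottom left corner. Label the tiles of $s$ arbitrarily. If a tile starts in a machine or return path and its route stays there, its position in $t$ is the end of its route. Tiles outside the tower and the return paths keep their positions.

The remaining tiles are \emph{loose}, and the cells not yet assigned in $t$ are \emph{open}. Each belongs to a zone $Z$. The loose tiles of $Z$ start in $Z$ or have routes leading into $Z$. The open cells of $Z$ lie in $Z$ or at the ends of routes coming from the side of $Z$. A pass or return path directed from zone $Z$ to zone $Z'$ pushes one tile into $Z$ and draws one from $Z'$. Every machine has a surplus of $\lambda L$ upward passes, and the return paths have the same surplus downward. Hence each zone has equally many loose tiles and open cells, and we match them arbitrarily. If necessary, we exchange the targets of two loose tiles of the top zone so that $s$ and $t$ differ by an even permutation. This completes the instance.

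\section{Running time}

The tower has width $O(L)$ and height $K=O(Y)$. Each zone has $O(L^2)$ loose tiles, each at distance $O(L)$ from its target. Thus loose tiles contribute $O(mL^3)=O(Y)$ to $M$. Each track contributes at least $L$ and at most $O(L)$, and each return path contributes $O(K)$. Therefore
\begin{equation}\label{eq:size}
Y\le n=O(Y)\qquad\text{and}\qquad YL\le M=O(YL).
\end{equation}
The routes can be found by simulation, so the reduction takes time polynomial in $k$, $m$ and $L$.

\section{Common word $\to$ short $(n^2-1)$-puzzle solution}

Suppose that $w$ witnesses a Yes instance. We show that
\begin{equation}\label{eq:yes}
\OPT\le M+O(Y).
\end{equation}

Let $W$ be the concatenation of the spellings of the letters of $w$. For each $e$, fix an optimal alignment of $w$ with $P_e$. Order the passes of the blocks of machine $e$ so that each aligned mask is spelled like its partner. This gives an order-preserving matching between these passes and the symbols of $W$. The two sides have equally many unmatched $\U$s and equally many unmatched $\D$s, and at most $f$ unmatched symbols each.

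Move the hole into the bottom zone and read $W$. For a $\U$, the hole climbs the tower and comes down an unused return path. For a $\D$, it goes up an unused return path and descends the tower. Within a zone it takes a shortest path to its next exit. It crosses machine $e$ by the pass matched to the current symbol, or by an unused free lane if the symbol is unmatched.

Whenever the hole is in a zone next to a machine whose next pass is unmatched, it makes a round trip through that machine. The round trip consists of that pass and an unused free lane of the opposite direction, in the appropriate order. Each machine uses equally many upward and downward free lanes in this way, and at most $f$ of each. Its surplus free lanes are used up in further round trips. Finally the hole returns to its corner.

The next move of a tile depends only on how the hole next enters its cell. Hence every tile that is not loose has followed its route, and by Lemma~\ref{lem:routes} these tiles made at most $M$ moves. Every loose tile is now in an open cell of its own zone. The hole visited each zone $O(L)$ times, so loose tiles made $O(mL^2)$ moves.

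To sort the loose tiles we use $3$-cycles. If three tiles and the hole lie in a square subboard of side $d\ge5$, the tiles can be cycled in either direction in $O(d)$ moves with no other effect. Indeed, bring them one by one to a corner, as in the first steps of Parberry's algorithm \cite{parberry}, and gather them with the hole in a $2\times2$ square. Move the hole once around that square, and then undo the gathering moves.

As in \cite{dr}, we insert these cycles into a walk that cancels itself. The hole climbs the spare column, pauses beside each zone, and comes back down. If the permutation needed on the open cells of a zone is even, it is a product of $O(L^2)$ $3$-cycles, each costing $O(L)$ moves. If it is odd, we first swap two tiles in this zone and two in the next. That is a product of two $3$-cycles and costs $O(H)$ moves. The permutation needed in the top zone is even, because $s$ and $t$ differ by an even permutation and closed walks of the hole induce even permutations. The sorting takes $O(K+mL^3)=O(Y)$ moves, which proves \eqref{eq:yes}.

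\section{Short $(n^2-1)$-puzzle solution $\to$ common word}\label{sec:sound}

Fix any solution, with $M+\Delta$ moves, and put $E=\Delta/Y+\eta L+1$. We construct a word $w$ with
\begin{equation}\label{eq:goal}
|w|\le L+O(E)\qquad\text{and}\qquad\sum_e\fit(w,P_e)\ge m\,(L-O(E)).
\end{equation}
\emph{Time} $\tau$ refers to the configuration after $\tau$ moves.

\paragraph{Local structure.}
Call a tile \emph{short} if it is neither loose nor a traveler. This includes the \emph{stationary} tiles outside the zones, whose routes are empty. The \emph{box} of a tile is the rectangle spanned by its start and target. A move is \emph{regular} if it moves a traveler to the right, or if it moves a short tile whose entire path in the solution is a shortest path.

There are $O(\Delta+Y)=O(YE)$ irregular moves. To see this, note that $\Delta$ is the sum over all tiles of their excess, meaning the number of moves minus the distance from start to target. The irregular moves of a traveler number at most its excess. A short tile with positive excess makes at most $106$ times that many moves. Loose tiles make at most $\Delta+O(Y)$ moves.

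A \emph{window} is the part of one track occupied by the blocks of one mask. Its \emph{enlargement} has six more columns on each side. A window is \emph{tidy} if it is neither first nor last in its track and no irregular move touches its enlargement. In the enlargement of a tidy window, stationary tiles never move, and short tiles occur only within their boxes. A traveler can only enter from the left and cross the whole enlargement along one row. We call this a \emph{visit}.

Travelers can change tracks cheaply, so we must show that they cannot abandon a track.

\begin{lemma}\label{lem:visit}
Every tidy window has a visit along row $0$.
\end{lemma}

\begin{proof}
Consider the first block, which has no lanes. By Table~\ref{tab:carrier}, only two short tiles have $(2,0)$ in their boxes: a tile $X$ going from $(2,0)$ to $(2,2)$, and a tile $F$ going from $(3,1)$ to $(2,0)$. The tile starting in $(3,0)$ can only leave into $(3,1)$, so $F$ must travel by way of $(2,1)$. When $X$ leaves $(2,0)$ it enters $(2,1)$, and the next move fills $(2,0)$. Neither $X$ nor $F$ can make that move, so a traveler does.
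\end{proof}

A tidy window is \emph{clean} if it has exactly one visit. Consider the $Y$ windows with a given index, and the vertical line through their left sides. Travelers cross this line rightward exactly $Y$ more times than leftward, and each visit uses one rightward crossing. By Lemma~\ref{lem:visit}, the number of these windows that are tidy but not clean is at most the number that are untidy plus the number of leftward crossings. Summing over the indices shows that only $O(YE)$ windows are not clean.

The \emph{span} of a clean window is the interval of times at which its visiting traveler is inside it. The \emph{cut} of a track is the horizontal line between its rows $\rho-1$ and $\rho$. We record each crossing of a cut by the hole as $\U$ or $\D$.

\begin{lemma}\label{lem:clean}
The crossings of the cut inside a clean window, in chronological order, form a spelling of its mask. All of them occur during its span.
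\end{lemma}

\begin{proof}
Within distance $105$ of row $\rho$, all cells in even columns and outside row $\rho$ hold stationary tiles. The other cells there form a tree. By Lemma~\ref{lem:routes}, every tile that occupies a cell of row $\rho$ in the window has its box in this part of the enlargement, and so it follows its route. Each such cell therefore has the same occupants as under the intended passes.

The occupants also come in the intended order. The first and last are fixed by $s$ and $t$. More than one further occupant occurs only in $(3,\rho)$ when $\beta\ge2$, and in $(5,\rho)$ when $\alpha\ge2$. In $(3,\rho)$ these are the tile $X$ from $(2,\rho)$ and the tiles $C_i$ from $(3,\rho-i)$ for $1\le i\le\beta$. The $C_i$ cannot overtake one another in their column. Both $X$ and $C_1$ leave upward and $X$ ends higher, so $X$ precedes $C_1$. The argument for $(5,\rho)$ is the same with up and down exchanged.

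When a tile leaves a cell, the very next move brings in the next occupant. So once the initial tile of a block's cell $(5,\rho)$ moves down across the cut, the hole sweeps left along row $\rho$, without interruption, exactly as the carrier does. Call this crossing the block's \emph{carrier crossing}. The sweep removes the initial tiles from $(5,\rho)$ and $(3,\rho)$. If the preceding block is in the window, the sweep also delivers the final tiles to these two cells of that block. The other crossings of a block are $\alpha$ $\U$s and $\beta$ $\D$s, all made by intermediate occupants of those cells. They therefore lie between its carrier crossing and the next one. Since the last block has no lanes, this proves the first assertion.

For the second assertion, it suffices to show that in a block without lanes the carrier crossing occurs while the traveler is in $(6,0)$. Three short tiles have $(5,0)$ in their boxes:
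\[
Q\colon(5,0)\to(4,-1),\qquad P\colon(5,-1)\to(4,0),\qquad F\colon(5,1)\to(5,0).
\]
If $P$ or $F$ entered $(5,0)$ directly after $Q$ left, it would stay in row $0$ ahead of the traveler forever. So the traveler enters, from $(4,0)$. Then $Q$ must have gone to $(5,-1)$. Hence $P$ had already moved to $(4,-1)$, and it never visits $(5,0)$. Consequently $F$ enters $(5,0)$ directly after the traveler moves to $(6,0)$. Each of $(5,1),\dots,(5,\rho-1)$ has only its initial and final occupants, so the hole continues straight up and makes the carrier crossing.
\end{proof}

\paragraph{A common clock.}
Consider the vertical lines along the left sides of the $K$ gap columns, restricted to the rows strictly between the bottom and top zones. The only regular moves across such a line are rightward moves of travelers. A traveler crosses the full vertical line equally often in both directions. Thus these segments are crossed $O(YE)$ times in total. As $K\ge Y$, one of them, the \emph{wall}, is crossed $O(E)$ times.

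Let each cut extend from the left edge of the board to the wall. For track $y$, let $h_y(\tau)$ be the number of $\U$s minus the number of $\D$s on its cut up to time $\tau$. The hole alternately enters and leaves the rectangle between two cuts. This gives the following rule.
\begin{equation}\label{eq:sync}
\text{Over an interval without wall crossings, the changes in $h_y$ and $h_{y'}$ differ by at most $1$.}
\end{equation}
Each wall crossing increases the bound by at most $1$.

A crossing of a cut is \emph{stray} if it is not inside a clean window. A cut has $O(1)$ regular crossings in each column of the tower, and none elsewhere. So there are $O(YE)$ stray crossings, including those in the free lanes. Let $e_y$ be $1$ plus the total number of wall crossings, stray crossings of cut $y$, and windows of track $y$ that are not clean. Then $\sum_ye_y=O(YE)$.

Let $h=h_y$ for some track with $e_y=O(E)$. By Lemma~\ref{lem:clean}, the final value of $h$ is at least $\lambda L-O(E)$. The times at which $h$ first reaches $0,2,4,\dots$ delimit at least $\lambda L/2-O(E)$ consecutive \emph{periods}.

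Two travelers might work in the same track at once and interleave their spellings. The next lemma shows that this is rare. Call a clean window \emph{good} if, during its span, the hole crosses neither the wall nor any other part of the window's cut.

\begin{lemma}\label{lem:good}
All but $O(YE)$ windows are good.
\end{lemma}

\begin{proof}
Let $c_y(\tau)$ be the number of clean windows of track $y$ whose span contains $\tau$. A traveler is in at most one window at a time, so $\sum_yc_y(\tau)\le Y$. Adjacent clean windows have the same traveler and consecutive spans, so $c_y$ changes at most $2e_y$ times.

Call a period \emph{disturbed} for $y$ if it contains a wall crossing, a stray crossing of cut $y$, or a change of $c_y$. At most $3e_y$ periods are disturbed for $y$. By \eqref{eq:sync}, any other period contains a crossing of cut $y$. That crossing is in a clean window, so $c_y\ge1$ throughout the period. Call an undisturbed period \emph{quiet} if $c_y=1$. Because $\sum_yc_y\le Y$, in each period the undisturbed tracks with $c_y\ge2$ are no more numerous than the disturbed tracks. Hence, if $b_y$ periods are not quiet for $y$, then $\sum_yb_y\le6\sum_ye_y=O(YE)$.

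The quiet periods of $y$ form at most $b_y+1$ stretches of consecutive periods. A stretch is partitioned by the spans that meet it, and all their windows are good, except possibly the first and the last. Over a stretch of $r$ periods, $h_y$ grows by at least $2r-1$. Each complete window contributes $\lambda$, and the first and last contribute $O(1)$. So the stretch contains the spans of at least $2r/\lambda-O(1)$ good windows. Summing over the stretches gives at least $L-O(E+b_y)$ good windows in track $y$.
\end{proof}

\paragraph{Reading the word.}
We now define $w$ from $h$ alone. Put $\mu_0=0$. Let $\mu_j$ be the first time $\tau$ such that $h(\tau)\le h(\tau')-15$ for some $\tau'\in[\mu_{j-1},\tau]$, as long as such a time exists. Every interval over which $h$ drops by at least $15$ contains one of the \emph{marks} $\mu_1,\mu_2,\dots$.

The word $w$ has one letter for each mark $\mu$. For $0\le i\le k$, let $r_i$ be the first time after $\mu$ at which $h$ equals $h(\mu)+100i+5$. The $i$th bit of the letter is $1$ exactly when $h$ drops by at least $8$ over some subinterval of $[r_{i-1},r_i]$. If some $r_i$ does not exist, the letter is arbitrary.

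\begin{lemma}\label{lem:read}
The span of every good window contains a mark whose letter fits the window's mask.
\end{lemma}

\begin{proof}
During the span, $h_y$ follows a spelling \eqref{eq:spell}, and \eqref{eq:sync} applies. Thus $h$ drops by at least $19$ during the header, so a mark $\mu$ occurs then. Normalize $h_y$ to be $0$ at the end of the header. Then $0\le h_y(\mu)\le20$. The function $h_y$ stays in $[100i-60,100i-44]$ during $z_i$, and it ends at $100k+51$.

By \eqref{eq:sync}, each $r_i$ exists, lies in the span after the header, and satisfies $100i+4\le h_y(r_i)\le100i+26$. So $[r_{i-1},r_i]$ contains $z_i$ and no other $\D$s. The largest drop of $h_y$ in this interval is $5$ if the $i$th coordinate of the mask is $0$, and $10$ if it is $1$. The largest drop of $h$ is accordingly at most $6$ or at least $9$.
\end{proof}

To bound $|w|$, choose a track $y$ with $O(E)$ stray crossings and $O(E)$ windows that are not good. The marks supply $|w|$ non-overlapping intervals over which $h$ drops by $15$. Only $O(E)$ of them contain a wall crossing or a crossing of cut $y$ outside the good windows. In each of the others, the crossings of cut $y$ form a substring of a concatenation of spellings, with at least $14$ more $\D$s than $\U$s. Headers and strings $z_i$ have at most $20$ $\D$s each and are separated by runs of at least $50$ $\U$s. So the substring takes its $\D$s from only one of them, and this must be a header. No header can supply $14$ $\D$s twice. Therefore $|w|\le L+O(E)$.

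Finally, fix a traveler that starts in machine $e$. Among the good windows it visits, keep those that it enters on its first crossing of the vertical line through their left side. The kept windows have increasing indices and disjoint spans in chronological order. If the traveler never enters another machine, Lemma~\ref{lem:read} shows that they number at most $\fit(w,P_e)$.

Each discarded window can be charged to a leftward move of the traveler. A traveler that does enter another machine has at most $L$ kept windows, and it makes at least $L$ vertical moves. All these moves are irregular. Summing over the travelers and using Lemma~\ref{lem:good}, we obtain $H\sum_e\fit(w,P_e)\ge YL-O(YE)$. This proves \eqref{eq:goal}.

\section{Hardness of the common word problem}\label{sec:strings}

We use the following consequence of the PCP theorem, from Feige, Halld\'orsson, Kortsarz and Srinivasan \cite{fhks}, building on Petrank \cite{petrank}. For some constant $0<\gamma<1$, it is NP-hard to distinguish $3$-colorable $5$-regular graphs from $5$-regular graphs in which every $3$-coloring leaves at least a $\gamma$ fraction of the edges monochromatic. In this section $N$ is the number of vertices, and the graph has $m=5N/2$ edges. By taking disjoint copies we may assume that $N$ is large. Logarithms are binary.

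\begin{theorem}\label{thm:strings}
Let $\delta=\gamma/20$. This coloring problem reduces to the $(\eta,\delta)$-common word problem with $m$ patterns in each of two ways:
\begin{itemize}
\item[\textup{(a)}] in time $N^{O(\log\log N)}$, with $k$ constant, $\eta=O(1/\log N)$ and $L\ge m^2$;
\item[\textup{(b)}] for any integer $R\ge3$, in time polynomial in $N$ and $R$, with $k=3N$, $\eta=3/R$ and $L=R^2$.
\end{itemize}
\end{theorem}

A \emph{system} consists of \emph{states} and \emph{claims}, a relation telling which states \emph{satisfy} which claims, and a symmetric relation of \emph{conflict} between claims. Letters and masks form a system $\mathcal M_k$, in which two masks conflict if no letter fits both. An \emph{$(\ell,\eta,\sigma)$-encoding} of one system in another maps each state to a sequence of $\ell$ states, and each claim to a sequence of $\ell$ claims, subject to two conditions.
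\begin{itemize}
\item If a state satisfies a claim, their images have an alignment of at least $(1-\eta)\ell$ satisfied pairs.
\item If two claims conflict, every alignment of their images has at most $\sigma\ell$ non-conflicting pairs.
\end{itemize}
We will use one observation repeatedly. If two sequences are each divided into $g$ consecutive groups, an alignment joins at most $2g$ pairs of groups, because both group indices are nondecreasing along it.

\begin{lemma}\label{lem:compose}
Applying an $(\ell_1,\eta_1,\sigma_1)$-encoding, and then an $(\ell_2,\eta_2,\sigma_2)$-encoding to each entry, gives an $(\ell_1\ell_2,\eta_1+\eta_2,\sigma_1+2\sigma_2)$-encoding.
\end{lemma}

\begin{proof}
The first condition follows by nesting the alignments. For the second, group the positions by the intermediate claim they come from. The joined pairs of groups whose intermediate claims conflict contribute at most $2\ell_1\cdot\sigma_2\ell_2$ non-conflicting pairs. The other joined pairs form a bipartite graph. Any matching in it is an alignment of the intermediate sequences, so it has size at most $\sigma_1\ell_1$. By K\H{o}nig's theorem, at most $\sigma_1\ell_1$ groups cover this graph. They contribute at most $\sigma_1\ell_1\ell_2$ pairs.
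\end{proof}

For a prime $q$, define the system $\Lin(q,d)$ as follows. A state is a pair $(x,\theta)$ with $x\in\F_q^d$ and a \emph{tag} $\theta\in\F_q^2$. A claim is a triple $(A,b,\theta)$ with $A\in\F_q^{6\times d}$, $b\in\F_q^6$ and a tag $\theta$. A state satisfies a claim if their tags agree and $Ax=b$. Claims $(A,b,\theta)$ and $(A',b',\theta')$ conflict if $\theta\ne\theta'$, or if for some $i$ the $i$th rows of $A$ and $A'$ agree and $b_i\ne b'_i$. The next two lemmas reduce the dimension and the field size.

\begin{lemma}\label{lem:fold}
For every integer $R\ge12$, there is an $\bigl((Rq)^{12}q,\,12/R,\,4/q\bigr)$-encoding of $\Lin(q,2d)$ in $\Lin(q,d+12)$.
\end{lemma}

\begin{proof}
Split $x=(x_0,x_1)$ and $A=(A_0\mid A_1)$ into halves. Positions are triples $(u,v,a)$ in lexicographic order, where $u,v\in\{0,\dots,Rq-1\}^6$ and $a\in\F_q$. In formulas, $u$ and $v$ are read modulo $q$. At position $(u,v,a)$, both the state and the claim receive the tag $(a,\theta_1+a\theta_2)$, each computed from its own tag. The state's vector, and the claim's matrix and right-hand side, are respectively
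\[
(x_0+ax_1,\,u,\,v),\qquad (aA_0+A_1\mid I\mid a^2I),\qquad u+ab+a^2v.
\]
If $Ax=b$, then
\[
(aA_0+A_1)(x_0+ax_1)=A_1x_0+ab+a^2A_0x_1.
\]
So, when the original state satisfies the original claim, the state at $(u,v,a)$ satisfies the claim at $(u+A_1x_0,\,v+A_0x_1,\,a)$. Represent the twelve shifts by integers in $\{0,\dots,q-1\}$. This translation preserves the order and moves at most a $12/R$ fraction of the positions out of range.

Now take two conflicting claims, and group the positions by $(u,v)$. In a fixed pair of groups, non-conflicting entries must have the same $a$. If $\theta\ne\theta'$, the new tags agree for at most one $a$. Otherwise some row $i$ witnesses the conflict. The $i$th rows of the new matrices then agree, and the right-hand sides differ by a polynomial in $a$ of degree at most $2$ with linear coefficient $b_i-b'_i\ne0$. Thus each of the at most $2(Rq)^{12}$ joined pairs of groups contributes at most two non-conflicting pairs.
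\end{proof}

\begin{lemma}\label{lem:field}
For primes $p,q$ and $d\ge q^{25}$, there is a $\bigl(p,\,0,\,(2\log q)/p\bigr)$-encoding of $\Lin(q,25)$ in $\Lin(p,d)$.
\end{lemma}

\begin{proof}
Number the elements of $\F_q$, and separately those of $\F_q^2$, by nonnegative integers below $q^2$. If $z$ has binary digits $z_j$, put $\phi_a(z)=\sum_jz_ja^j$ for $a\in\F_p$. Distinct numbers have equal values for at most $2\log q$ choices of $a$.

The positions are the elements $a\in\F_p$, and the new tag is $(a,\phi_a(\theta))$. Index $q^{25}$ coordinates by the vectors $y\in\F_q^{25}$, and fill any other coordinates with zeros. The new state vector is the unit vector indexed by $x$. The new matrix has entry $\phi_a((Ay)_i)$ in row $i$ and column $y$. The new right-hand side has entries $\phi_a(b_i)$. Satisfaction is preserved at each position. For conflicting claims, entries at different positions have different tags, and entries at the same position conflict for all but $2\log q$ values of $a$.
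\end{proof}

\begin{lemma}\label{lem:iterate}
For every $\sigma>0$ there is a constant $k$ with the following property. For all large $N$, some $\Lin(q,d)$ with $q\ge3$ and $d\ge N$ has an $(\ell,O(1/\log N),\sigma)$-encoding in $\mathcal M_k$, where $N^{12}\le\ell\le N^{O(\log\log N)}$. The image of a claim is computable in time $N^{O(\log\log N)}$.
\end{lemma}

\begin{proof}
Fix a large constant $T$. Put $t_1=\lceil\log N\rceil>T$ and $R=t_1^2$. In stage $i$, choose a prime $q_i\in[t_i^2,2t_i^2]$. Apply Lemma~\ref{lem:fold} $t_i$ times to pass from $\Lin(q_i,2^{t_i}+24)$ to $\Lin(q_i,25)$. Stop if $t_i\le T$. Otherwise put $t_{i+1}=\lceil25\log q_i\rceil$, and enter the next stage by Lemma~\ref{lem:field}.

For large $T$ we always have $t_{i+1}\le t_i/2$, and the last value $t_*$ satisfies $50\log T\le t_*\le T$. There are at most $2t_1$ applications of Lemma~\ref{lem:fold}, so the second parameters sum to at most $24/t_1$. The third parameters in stage $i$, including the step into that stage, sum to at most $5/t_i$. Composing the steps one after another by Lemma~\ref{lem:compose} gives a third parameter of at most $2\sum_i5/t_i\le20/t_*$. This is at most $\sigma$ when $T$ is large.

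There are $O(t_1)$ steps, each multiplying the length by $t_1^{O(1)}$, and all dimensions are $O(N)$. This gives the upper bounds on length and time. The first stage alone has length at least $2^{12t_1}\ge N^{12}$.

The last field has at most $2T^2$ elements. Turn a state $(x,\theta)$ of the last system into a letter as follows. Use one bit for each possible tag, telling whether it equals $\theta$. Use one bit for each row number $i$, row vector $r$ and field element $c$, telling whether $rx=c$. The mask of a claim fixes all the tag bits. For each $i$ it also fixes the bits $(i,r,c)$ in which $r$ is its $i$th row, to $1$ if $c=b_i$ and to $0$ otherwise. After padding to a constant length $k$, this is a $(1,0,0)$-encoding in $\mathcal M_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strings}]
Define a system whose states are the maps from the vertices to $\mathbb Z_3$. Its claims assign two different colors to the ends of an edge. A state satisfies the claims it extends, and two claims conflict if they color a vertex differently.

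For (b), use one bit per vertex and color. This gives a $(1,0,0)$-encoding in $\mathcal M_{3N}$. For (a), greedily give each vertex a row number in $\{1,\dots,6\}$ so that neighbors receive different numbers. Regard a state as a vector $x$ with entries in $\{0,1,2\}$. For each end $v$ of a claim's edge, write the equation ``$x_v$ equals the claimed color'' in the row of $v$. Set all other rows and all tags to zero. This is a $(1,0,0)$-encoding in $\Lin(q,d)$, and we follow it by Lemma~\ref{lem:iterate} with $\sigma=\delta$. Take $R=N$ in this case. In both cases we now have an $(\ell,\eta',\delta)$-encoding in $\mathcal M_k$.

For an edge $e=uv$, list $R^2$ claims indexed lexicographically by $(i,j)\in\{0,\dots,R-1\}^2$. Claim $(i,j)$ gives $u$ the color $j$ and $v$ the color $j+(-1)^i$, modulo $3$. Let $P_e$ be the concatenation of their images, so that $L=R^2\ell$.

Suppose $\chi$ is a proper coloring. Let $w$ be the concatenation of the images of the states $(-1)^i\chi+j$, in the same order. For $e=uv$, write $\chi(v)-\chi(u)=(-1)^g$ with $g\in\{0,1\}$. Let $r_i\in\{0,1,2\}$ represent $(-1)^i\chi(u)$. Then state $(i,j)$ satisfies claim $(i+g,j+r_i)$. These pairs form an alignment of size at least $(R-1)(R-2)$. Hence $\fit(w,P_e)\ge(1-3/R-\eta')L$, as required.

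Conversely, suppose $|w|\le(1+\delta)L$ and $\sum_e\fit(w,P_e)\ge(1-\delta)mL$. Fix optimal alignments. If position $p$ of $w$ is aligned with a mask of $P_e$, then $e$ \emph{proposes} at $p$ the colors of the claim from which that mask came. At most $2\delta mL$ pairs $(e,p)$ have no proposal.

For adjacent edges $e$ and $e'$, the positions where both make proposals induce an alignment of $P_e$ with $P_{e'}$ without conflicting pairs. It joins at most $2R^2$ pairs of encoded claims. So $e$ and $e'$ disagree about their common vertex at no more than $2R^2\delta\ell=2\delta L$ positions.

At each position, give every vertex a color proposed for it, or an arbitrary color if there is none. A monochromatic edge either makes no proposal or disagrees with one of its eight neighbors. In total there are at most $18\delta mL$ monochromatic edges over $|w|\ge(1-\delta)L$ colorings. Some coloring therefore has at most $18\delta m/(1-\delta)<\gamma m$ monochromatic edges. Thus graphs of the second kind yield No instances.
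\end{proof}

\section{Conclusion}

We can now prove Theorem~\ref{thm:main}. By \eqref{eq:size}, \eqref{eq:yes} and \eqref{eq:goal}, there is a number $C$, polynomial in $k$, such that $L^3\le n\le CmL^3$ and
\[
\frac{\OPT-M}{M}\le\frac CL\quad\text{for Yes instances},\qquad
\frac{\OPT-M}{M}\ge\frac1C\Bigl(\frac\delta C-\eta-\frac1L\Bigr)\quad\text{for No instances}.
\]
For the second bound, note that \eqref{eq:goal} forces $CE\ge\delta L$ in a No instance. The first bound is at most $n^{-1/4}$ whenever $L\ge C^5m$.

Reduce 3SAT to the coloring problem in polynomial time, taking disjoint copies so that the number $N$ of vertices is large and at least the size of the formula. With Theorem~\ref{thm:strings}(a), $C$ is constant, $L\ge m^2$, and $\eta$ tends to $0$. This proves part (a) with $\varepsilon=\delta/(2C^2)$. With Theorem~\ref{thm:strings}(b), $C$ is a fixed polynomial in $N$. Take $R$ to be a sufficiently large fixed power of $N$. Then $L\ge C^5m$, and the second bound is at least $\delta/(2C^2)\ge n^{-\xi}$. This proves part (b).

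It remains open whether a constant gap follows from $\mathrm P\ne\mathrm{NP}$ alone. The only superpolynomial step in our proof is Lemma~\ref{lem:iterate}. Our constant $\varepsilon$ is also extremely small, and the best approximation ratio achievable in polynomial time is unknown.

\begin{thebibliography}{99}
\small
\bibitem{aw} S. Aaronson and A. Wigderson. Algebrization: a new barrier in complexity theory. \emph{ACM Transactions on Computation Theory} 1(1), 2009.
\bibitem{ar} A. Abboud and A. Rubinstein. Fast and deterministic constant factor approximation algorithms for LCS imply new circuit lower bounds. In \emph{ITCS}, 2018.
\bibitem{ako} A. Andoni, R. Krauthgamer, and K. Onak. Polylogarithmic approximation for edit distance and the asymmetric query complexity. In \emph{FOCS}, 2010.
\bibitem{archer} A. F. Archer. A modern treatment of the 15 puzzle. \emph{American Mathematical Monthly} 106:793--799, 1999.
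\bibitem{arora} S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. \emph{Journal of the ACM} 45:753--782, 1998.
\bibitem{bootle} J. Bootle, A. Cerulli, P. Chaidos, J. Groth, and C. Petit. Efficient zero-knowledge arguments for arithmetic circuits in the discrete log setting. In \emph{EUROCRYPT}, 2016.
\bibitem{chen} L. Chen, S. Goldwasser, K. Lyu, G. N. Rothblum, and A. Rubinstein. Fine-grained complexity meets IP = PSPACE. In \emph{SODA}, 2019. arXiv:1805.02351.
\bibitem{dr} E. D. Demaine and M. Rudoy. A simple proof that the $(n^2-1)$-puzzle is hard. \emph{Theoretical Computer Science} 732:80--84, 2018. arXiv:1707.03146.
\bibitem{fhks} U. Feige, M. M. Halld\'orsson, G. Kortsarz, and A. Srinivasan. Approximating the domatic number. \emph{SIAM Journal on Computing} 32:172--195, 2002.
\bibitem{hiken} S. Hiken and N. Wein. Improved hardness-of-approximation for token swapping. arXiv:2410.19638, 2024.
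\bibitem{lfkn} C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. \emph{Journal of the ACM} 39:859--868, 1992.
\bibitem{miltzow} T. Miltzow, L. Narins, Y. Okamoto, G. Rote, A. Thomas, and T. Uno. Approximation and hardness for token swapping. arXiv:1602.05150, 2016.
\bibitem{parberry} I. Parberry. A real-time algorithm for the $(n^2-1)$-puzzle. \emph{Information Processing Letters} 56:23--28, 1995.
\bibitem{petrank} E. Petrank. The hardness of approximation: gap location. \emph{Computational Complexity} 4:133--157, 1994.
\bibitem{ratner} D. Ratner and M. Warmuth. The $(n^2-1)$-puzzle and related relocation problems. \emph{Journal of Symbolic Computation} 10:111--137, 1990.
\bibitem{zhong} Z. Zhong. Additive approximation algorithms for sliding puzzle. In \emph{IJTCS-FAW}, 2023.
\end{thebibliography}

\end{document}
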